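# A POOLED LINEAR PROGRAMMING MODEL WITH SUBQUADRATICALLY MANY SWITCHING CONSTRAINTS FOR COMPOSITE-ACTION MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite discounted composite-action Markov decision processes (CMDP). Each decision first switches deterministically among $n$ modes and then selects one of at most $k_2$ sub-actions with a random outcome. Zhang, Li, Yan and Zhang gave a linear program that is exact when all switches are available and their costs obey a triangle inequality. It has at least $n$ switching constraints per state. We construct the Pooled Linear Programming Model (PLPM), which is exact for arbitrary switches and arbitrary real rewards. Per state, it has $k_2+O(n/\sqrt{\log n})$ constraints and $O(n/\sqrt{\log n})$ variables. The construction rests on a polyhedral theorem: for every real $n\times n$ matrix $d$, the system $x_u+y_v+d_{uv}\ge 0$ has an exact extended formulation with $O(n^2/\sqrt{\log n})$ inequalities. The saving is asymptotic, and it concerns the number of constraints rather than the number of nonzero coefficients.

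**Mathematics Subject Classification.** 90C40, 90C05, 52B12.

**Keywords.** Markov decision process, linear programming, composite action, extended formulation.

## 1. Introduction

The standard linear program for a Markov decision process has a constraint for every state-action pair, so it grows quickly when an action has several components. Several authors have reduced its size by using the structure of the actions. De Ghellinck and Eppen [5] obtained reduced programs for separable decision problems. Bertsekas and Tsitsiklis [3] and de Farias and Van Roy [4] split a complex decision into consecutive simple ones by inserting intermediate states. Guestrin *et al.* [10] used variable elimination to represent large families of constraints in factored models. Zhang *et al.* [15] introduced composite-action Markov decision processes, in which a deterministic switch of mode precedes a second sub-action. They proved that their Contracted Linear Programming Model (CLPM) is exact if every switch is available and the switching costs obey a triangle inequality. In the CLPM model the numbers of sub-actions are added instead of multiplied. Intermediate states give the same additive count without the two conditions. Both approaches still spend one constraint on every switch, that is, $n^2$ constraints on $n$ mutually accessible modes.

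Whether fewer constraints suffice is a question about extended formulations. Tuza [14] covered the edges of any graph by complete bipartite subgraphs of total order $O(n^2/\log n)$. Fiorini *et al.* [7] and Aprile *et al.* [1] deduced formulations with $O(n^2/\log n)$ inequalities for edge polytopes and for stable set polytopes of bipartite graphs. Their argument applies to switching constraints whose costs take a bounded number of values. It needs blocks on which the cost is a row term plus a column term, and a generic real matrix has no such block even of size $2\times2$. For polytopes of low dimension, Shitov [13] and Kwan *et al.* [11] saved inequalities by letting distant parts of the boundary share them. We know of no earlier $o(n^2)$ bound for arbitrary real switching costs, even for metric ones.

We prove such a bound. Every finite discounted CMDP process with state space $S$, $n\ge2$ modes and at most $k_2$ second sub-actions per state has an exact linear program with

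$$|S|\left(k_2+O\!\left(\frac{n}{\sqrt{\log n}}\right)\right)$$

constraints (Theorem 4.4). Neither condition of [15] is needed. On the processes covered by [15], the number of switching constraints falls by a factor $\Omega(\sqrt{\log n})$. The switching part of our model is built from the switching data alone, so no knowledge of the solution enters it.

The proof has two parts. We introduce a configuration of $g^3$ switches, called a ladder, whose constraints can be replaced by $O(g^2)$ inequalities. This uses disjunctive variables in the manner of Balas [2], and product weights related to those in Shitov's construction for polygons [13]. We then show that every dense set of switches contains a ladder with $g$ of order $\sqrt{\log n}$, whatever the costs are. Here we combine transportation duality with three known devices: the density increment and greedy embedding of Graham *et al.* [9], the moving-knife rule of Dubins and Spanier [6], and dependent random choice [8].

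Section 2 recalls the process and Section 3 defines the models. Section 4 proves exactness and the size bound, Section 5 gives a numerical illustration, and Section 6 concludes. Logarithms have base 2.

## 2. The composite-action Markov decision process

### 2.1. Formulation

We use the model of [15] with shorter notation. The state space $S=S_1\times S_2$ is finite. The elements of $S_1$ are called *modes*, and $n=|S_1|$. A decision at state $(u,i)$ has two steps.

First, a sub-action $a\in A_1(u)$ earns $r_1(u,i;a)$ and changes the mode to $v=H_1(u,a)$. Then a sub-action $b\in A_2(i)$ earns $r_2(v,i;b)$, and the process moves to $(v,j)$ with probability $P(j\mid v,i;b)$.

The sets $A_1(u)$ and $A_2(i)$ are finite and nonempty, of sizes at most $k_1$ and $k_2$. Rewards are discounted by $\beta\in(0,1)$ per decision, and $V_\beta$ is the optimal value function. For $V\in\mathbb R^S$, write

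$$Q_V(v,i;b)=r_2(v,i;b)+\beta\sum_{j\in S_2}P(j\mid v,i;b)V(v,j).$$

### 2.2. The switching polyhedron

Let $E$ be the set of pairs $(u,v)$ with $v=H_1(u,a)$ for some $a\in A_1(u)$. The average number of modes reachable in one switch is $\bar k=|E|/n\le\min\{k_1,n\}$. For $i\in S_2$ and $(u,v)\in E$, define the switching cost

$$d^{\,i}_{uv}=-\max\{r_1(u,i;a): a\in A_1(u),\ H_1(u,a)=v\}.$$

We regard the elements of $E$ as entries of an $n\times n$ array, with row $u$ and column $v$. For any $d\in\mathbb R^E$, put

$$K(d)=\{(x,y)\in\mathbb R^n\times\mathbb R^n:\ x_u+y_v+d_{uv}\ge0\ \text{ for all }(u,v)\in E\}.\tag{2.1}$$

An *extended formulation* of $K(d)$ is a linear system in $(x,y)$ and auxiliary variables whose solution set projects onto $K(d)$.

## 3. Three linear programming models

### 3.1. The TLPM model and the CLPM model

All three models minimize $\sum_{(u,i)\in S}V(u,i)$. The Traditional Linear Programming Model (TLPM) has the constraints

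$$V(u,i)\ge r_1(u,i;a)+Q_V(H_1(u,a),i;b)\qquad\forall (u,i)\in S,\ a\in A_1(u),\ b\in A_2(i).\tag{3.1}$$

Its unique optimal solution is $V_\beta$ ([12], Sect. 6.9). The CLPM model replaces (3.1) by

$$V(u,i)\ge r_1(u,i;a)+V(H_1(u,a),i),\qquad V(u,i)\ge Q_V(u,i;b).$$

Theorem 4.3 of [15] states that this preserves the optimal solution, provided that staying in a mode is possible at zero reward and the following conditions hold.

1. Every mode can be reached from every other mode by one sub-action.
2. A direct switch earns at least as much as any two consecutive switches with the same endpoints.

### 3.2. Ladders

Fix $d\in\mathbb R^E$, a subset $E'\subseteq E$ and an integer $g\ge1$. A *$g$-ladder in $E'$* consists of

- pairwise disjoint sets of rows $I_1,\dots,I_g$ and pairwise disjoint sets of columns $J_1,\dots,J_g$, each of size $g$, with $I_l\times J_m\subseteq E'$ for all $l,m$;
- real numbers $\alpha_u$ and $\gamma_v$ for these rows and columns;
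- thresholds $0=\tau_0\le\tau_1\le\dots\le\tau_g$.

The reduced costs $\sigma_{uv}=d_{uv}-\alpha_u-\gamma_v$ are required to satisfy

$$\tau_{l-1}\le\sigma_{uv}\le\tau_l\ \text{ on } I_l\times J_l,\qquad \sigma_{uv}\le0\ \text{ on } I_l\times J_m\quad(l\ne m).\tag{3.2}$$

The *diagonal* of the ladder is $\bigcup_l I_l\times J_l$. It has $g^3$ entries.

Let $u$ be the $p$th row of $I_l$ and $v$ the $q$th column of $J_l$. We abbreviate

$$X^l_p=x_u+\alpha_u,\qquad Y^l_q=y_v+\gamma_v,\qquad \sigma^l_{pq}=\sigma_{uv}.$$

The inequalities of (2.1) on the diagonal then read

$$X^l_p+Y^l_q+\sigma^l_{pq}\ge0\qquad(1\le l,p,q\le g).\tag{3.3}$$

We replace them by the following *pooled system*. For each $l$ with $\tau_l=0$, it has a variable $z_l$ and the inequalities

$$X^l_p\ge z_l,\qquad Y^l_q\ge-z_l\qquad(1\le p,q\le g).\tag{3.4}$$

The other indices, if there are any, form an interval $\mathcal L=\{l_0,\dots,g\}$. Define positive weights by

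$$w^{l_0}_{pq}=1,\qquad w^{l+1}_{pq}=w^l_{pq}\,\frac{\tau_l+\sigma^{l+1}_{pq}}{\tau_l+\sigma^l_{pq}}\qquad(l_0\le l<g).\tag{3.5}$$

For $l\in\mathcal L$, introduce variables $t_l,\lambda_l,z_l,\xi^l_p,\eta^l_q$. For all $l\in\mathcal L$ and $1\le p,q\le g$, impose the following, where sums run over $\mathcal L$:

$$t_l\ge0,\qquad \sum_m t_m\le1,\qquad \tau_{l-1}t_l\le\lambda_l\le\tau_lt_l,\tag{3.6}$$

$$\xi^l_p\le0,\qquad \eta^l_q\le\lambda_l,\tag{3.7}$$

$$X^l_p\ge\xi^l_p+z_l,\qquad Y^l_q\ge\eta^l_q-z_l+\sum_{m\ne l}\lambda_m,\tag{3.8}$$

$$\sum_m\frac{\xi^m_p+\eta^m_q+t_m\sigma^m_{pq}}{w^m_{pq}}\ge0.\tag{3.9}$$

The pooled system has at most $5g^2+3g+1\le9g^2$ inequalities, and fewer auxiliary variables than inequalities. The saving comes from (3.9), where one inequality serves position $(p,q)$ of all the blocks.

### 3.3. The PLPM model

Take a family of ladders in $E$ with pairwise disjoint diagonals. Let $\mathcal P(d)$ consist of their pooled systems, each with its own auxiliary variables, together with the inequalities (2.1) for the entries outside the diagonals. The new model has additional variables $W\in\mathbb R^S$.

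- *Pooled Linear Programming Model (PLPM)*:

$$\min\sum_{(u,i)\in S}V(u,i)$$

$$\text{s.t.}\quad W(v,i)\ge Q_V(v,i;b)\qquad\forall(v,i)\in S,\ b\in A_2(i),\tag{3.10}$$

$$\mathcal P(d^{\,i})\ \text{ with }x=V(\cdot,i),\ y=-W(\cdot,i)\qquad\forall i\in S_2.\tag{3.11}$$

The ladders and the auxiliary variables are chosen separately for each $i$.

## 4. Theoretical analysis of the PLPM model

### 4.1. Exactness of the pooled system

The first theorem shows that pooling leaves the feasible set unchanged.

**Theorem 4.1.** *For any ladder, every solution of its pooled system satisfies (3.3), and every $(x,y)\in K(d)$ extends to a solution of its pooled system. Consequently, $\mathcal P(d)$ is an extended formulation of $K(d)$.*

*Proof.* If $\tau_l=0$, then $\sigma^l_{pq}=0$ for all $p,q$. For this $l$, (3.3) is equivalent to the existence of a number $z_l$ satisfying (3.4). We may therefore restrict all block indices to $\mathcal L$.

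(1) We first derive (3.3) from the pooled system. Fix $p,q$ and omit these subscripts. Put

$$f_l(\lambda)=\frac{\lambda+\sigma^l}{w^l}.$$

By (3.5), $f_l(\tau_l)=f_{l+1}(\tau_l)$. Since $\sigma^l\le\tau_l\le\sigma^{l+1}$, we have $w^l\le w^{l+1}$. Hence $f_l\le f_{l+1}$ on $(-\infty,\tau_l]$ and $f_l\ge f_{l+1}$ on $[\tau_l,\infty)$. It follows that $f_m\le f_l$ on $[\tau_{m-1},\tau_m]$ for all $l,m$. By (3.6), we obtain

$$\frac{\lambda_m+t_m\sigma^m}{w^m}\le\frac{\lambda_m+t_m\sigma^l}{w^l}.\tag{4.1}$$

Indeed, for $t_m>0$ we evaluate at $\lambda_m/t_m$, and for $t_m=0$ both sides vanish.

Now use (3.8) together with $\sigma^l\ge0$ and $\sum_m t_m\le1$, then (4.1), then (3.7):

$$
\begin{aligned}
X^l+Y^l+\sigma^l&\ge(\xi^l+\eta^l+t_l\sigma^l)+\sum_{m\ne l}(\lambda_m+t_m\sigma^l)\\
&\ge(\xi^l+\eta^l+t_l\sigma^l)+w^l\sum_{m\ne l}\frac{\lambda_m+t_m\sigma^m}{w^m}\\
&\ge w^l\sum_m\frac{\xi^m+\eta^m+t_m\sigma^m}{w^m}.
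\end{aligned}
$$

The last expression is nonnegative by (3.9).

(2) Next, let $(x,y)\in K(d)$. Put $\underline X_l=\min_pX^l_p$ and $\underline Y_l=\min_qY^l_q$. Applying (2.1) and (3.2) to the minimizing rows and columns gives

$$\underline X_l+\underline Y_m\ge0\quad(l\ne m),\qquad \underline X_l+\underline Y_l\ge-\tau_l.\tag{4.2}$$

If $\underline X_l+\underline Y_l\ge0$ for every $l$, take $z_l=\underline X_l$ and set the other auxiliary variables to zero. This satisfies (3.6)–(3.9).

Otherwise, choose $m$ with $\lambda:=-(\underline X_m+\underline Y_m)>0$. By (4.2), $\lambda\le\tau_m$, and for $l\ne m$,

$$\underline X_l+\underline Y_l=(\underline X_l+\underline Y_m)+(\underline X_m+\underline Y_l)+\lambda\ge\lambda.\tag{4.3}$$

For $l\ne m$, take $z_l=\underline X_l$ and set $t_l,\lambda_l,\xi^l,\eta^l$ to zero. For block $m$, take

$$\lambda_m=\lambda,\qquad z_m=-\underline Y_m,\qquad \xi^m_p=\min\{0,X^m_p+\underline Y_m\},\qquad \eta^m_q=\min\{\lambda,Y^m_q-\underline Y_m\}.$$

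Let $t_m=1$ if $\lambda\ge\tau_{m-1}$, and $t_m=\lambda/\tau_{m-1}$ otherwise. Then (3.6) and (3.7) hold. Inequalities (3.8) hold by definition for block $m$, and by (4.3) for the other blocks.

It remains to check that $\xi^m_p+\eta^m_q+t_m\sigma^m_{pq}\ge0$. Note that $-\lambda\le\xi^m_p\le0$ and $0\le\eta^m_q\le\lambda$. There are three cases.

- If $t_m<1$, then $t_m\sigma^m_{pq}\ge\lambda$, which suffices.
- If $t_m=1$ and either $\xi^m_p=0$ or $\eta^m_q=\lambda$, then $\xi^m_p+\eta^m_q\ge0$.
- Otherwise the expression equals $X^m_p+Y^m_q+\sigma^m_{pq}$, which is nonnegative.

Thus (3.9) holds.

Part (2) shows that every point of $K(d)$ extends to a solution of $\mathcal P(d)$. Part (1) shows that $\mathcal P(d)$ implies every inequality that was removed from (2.1). □

### 4.2. Existence of ladders

The next theorem makes no assumption on the costs.

**Theorem 4.2.** *There is an absolute constant $c_0$ with the following property. Let $d\in\mathbb R^E$, $0<\delta\le1/2$ and $E'\subseteq E$ with $|E'|\ge\delta n^2$. If $g\ge1$ is an integer with*

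$$c_0\,g^2\log^2(1/\delta)\le\log n,\tag{4.4}$$

*then $E'$ contains a $g$-ladder. For rational $d$, a randomized algorithm finds one in expected polynomial time.*

*Proof.* Put

$$h=4g,\qquad M=32g,\qquad\varepsilon=\frac1{4M},\qquad\theta=\frac{(\delta/8)^h}{8M^2},\qquad\psi=\frac{(\theta/2)^{2g^2}}{6(hM)^{2g}}.$$

The search proceeds in stages. A *stage* consists of a set $A$ of rows, a set $B$ of columns, a set $F\subseteq E'\cap(A\times B)$ and a number $\rho\le1$. Every row of $A$ has exactly $\rho|B|$ entries in $F$.

At least $\delta n/2$ rows have at least $\delta n/2$ entries in $E'$. In the first stage, $A$ consists of these rows, $B$ consists of all columns, and $F$ keeps $\lceil\delta n/2\rceil$ entries in each row of $A$. Thus $\rho\ge\delta/2$.

(1) *Potentials.* At a given stage, let $\deg(v)$ be the number of entries of $F$ in column $v$. Consider the capacitated transportation problem

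$$\max\Big\{\sum_{(u,v)\in F}d_{uv}\zeta_{uv}:\ \zeta\in[0,1]^F,\ \ \sum_v\zeta_{uv}=\varepsilon\rho|B|\ \ (u\in A),\ \ \sum_u\zeta_{uv}=\varepsilon\deg(v)\ \ (v\in B)\Big\}.$$

It is feasible, since $\zeta\equiv\varepsilon$ is a solution. Let $\alpha_u,\gamma_v$ be optimal multipliers of the equations, and put $\sigma_{uv}=d_{uv}-\alpha_u-\gamma_v$ on $F$. At an optimum, complementary slackness gives $\zeta_{uv}=1$ when $\sigma_{uv}>0$, and $\zeta_{uv}=0$ when $\sigma_{uv}<0$. Therefore:

- (a) each row has at most $\varepsilon\rho|B|$ entries with $\sigma>0$;
- (b) each column $v$ has at least $\varepsilon\deg(v)$ entries with $\sigma\ge0$.

Let $F^-=\{(u,v)\in F:\sigma_{uv}\le0\}$. A column $v\in B$ is *poor* for $U\subseteq A$ if fewer than $\rho|U|/4$ rows $u\in U$ satisfy $(u,v)\in F^-$. The set $U$ is an *obstruction* if $|U|\ge\theta|A|$ and at least $|B|/M$ columns are poor for it.

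(2) *An obstruction yields a denser stage.* Let $U$ be an obstruction and let $Z$ be its set of poor columns. By (a) and $\varepsilon|B|\le|Z|/4$,

$$|F\cap(U\times Z)|\le\tfrac14\rho|U||Z|+\varepsilon\rho|B||U|\le\tfrac12\rho|U||Z|.$$

Hence at least a quarter of the rows of $U$ have at most $\frac23\rho|Z|$ entries of $F$ in $Z$. Let $A'$ be the set of these rows and put $B'=B\setminus Z$. Each row of $A'$ has at least $\rho(|B'|+|Z|/3)$ entries in $B'$. In particular, $B'$ is nonempty. Keeping $\lceil\rho(|B'|+|Z|/3)\rceil$ entries in each row gives a new stage with

$$|A'|\ge\frac\theta4|A|,\qquad\frac{\rho'}\rho\ge1+\frac{|Z|}{3|B'|}\ge1+\frac1{3M},\qquad\frac{|B|}{|B'|}=1+\frac{|Z|}{|B'|}\le\Big(\frac{\rho'}\rho\Big)^3.$$

Since $\rho$ starts at $\delta/2$ or more and never exceeds 1, there are $O(g\log(1/\delta))$ stages. Also $\log(1/\theta)=O(g\log(1/\delta))$. Thus every stage satisfies

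$$\rho\ge\delta/2,\qquad|B|\ge(\delta/2)^3n,\qquad|A|\ge2^{-O(g^2\log^2(1/\delta))}\,n.$$

Moreover, $\log(\psi^{-1/g})=O(g^2\log(1/\delta))$. For a sufficiently large absolute constant $c_0$, condition (4.4) therefore gives, at every stage,

$$\theta|A|\ge4g^2,\qquad\psi^{1/g}|B|\ge g.\tag{4.5}$$

The second inequality implies $|B|\ge M^2$.

We move to a new stage whenever an obstruction is found. In particular, we may assume below that $A$ itself is not an obstruction.

(3) *Labels.* Let $B_0$ be the set of columns that are not poor for $A$. Then $|B\setminus B_0|<|B|/M$. Put

$$\kappa=\Big\lfloor\frac{\rho|A|}{16M^2}\Big\rfloor\ge\frac{\rho|A|}{32M^2},$$

where the inequality follows from (4.5). Each $v\in B_0$ has $\deg(v)\ge\rho|A|/4$. By (b), it has at least $M\kappa$ entries with $\sigma\ge0$. Sort these entries by increasing $\sigma$. For $1\le s\le M$, let $\chi_{v,s}$ be the value in position $s\kappa$, and put $\chi_{v,0}=0$.

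Set $\tau'_0=0$. For $s=1,\dots,M$ in turn, give label $s$ to the $\lfloor|B_0|/M\rfloor$ unlabelled columns of $B_0$ with the smallest values $\chi_{v,s}$. Let $\tau'_s$ be the largest value $\chi_{v,s}$ among the selected columns.

A column with label $s$ was not selected in round $s-1$. Hence

$$\tau'_{s-1}\le\chi_{v,s-1}\le\chi_{v,s}\le\tau'_s.$$

So the thresholds $\tau'_s$ are nondecreasing. For a column $v$ with label $s$, let $T_v$ be the set of rows in positions $(s-1)\kappa+1,\dots,s\kappa$. Then $|T_v|=\kappa$, and

$$(u,v)\in F,\qquad\tau'_{s-1}\le\sigma_{uv}\le\tau'_s\qquad(u\in T_v).\tag{4.6}$$

Each label is carried by at most $|B|/M$ columns. At most $|B|/M+M\le2|B|/M$ columns of $B$ have no label.

(4) *A trial: choosing columns.* Draw $v_1,\dots,v_h$ independently and uniformly from $B$. For each $l$ such that $v_l$ has a label, start with $U=T_{v_l}$. Go through the indices $m\ne l$ in increasing order, as follows.

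- If $U$ is an obstruction, stop.
- Otherwise, if $v_m$ is poor for $U$, stop and say that $l$ *fails*.
- Otherwise, replace $U$ by $\{u\in U:(u,v_m)\in F^-\}$.

We also say that $l$ fails if $v_l$ has no label, or if another $v_m$ has the same label.

Every set $U$ that occurs, including the final one, has size at least $\kappa(\rho/4)^{h-1}\ge\theta|A|$. If such a set is not an obstruction, fewer than $|B|/M$ columns are poor for it. The set against which $v_m$ is tested is independent of $v_m$. Therefore

$$\Pr(l\text{ fails})\le\frac2M+\frac hM+\frac hM<\frac13.$$

By Markov's inequality, more than $2g$ indices fail with probability at most $2/3$.

(5) *A trial: choosing rows.* Suppose that no obstruction was met and that at most $2g$ indices failed. Take the first $2g$ indices that did not fail and order them by label. This gives columns $v'_1,\dots,v'_{2g}$, labels $s_1<\dots<s_{2g}$, and final sets $U_1,\dots,U_{2g}$.

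For $l=1,\dots,2g$, draw a sequence $I_l$ of $g$ rows from $U_l$. Each draw is uniform among the rows of $U_l$ not drawn before. By (4.5), each draw has at least $\theta|A|/2$ possible outcomes. Define

$$C_l=\{v\in B:\ v\text{ has label }s_l,\ \ I_l\subseteq T_v,\ \ I_m\times\{v\}\subseteq F^-\text{ for all }m\ne l\}.$$

These sets depend only on the sequence of labels and the sequence of rows. They are pairwise disjoint, and $v'_l\in C_l$.

Any specified sequence of $2g$ columns and $2g^2$ rows is produced with probability at most

$$h^{2g}|B|^{-2g}\,(\theta|A|/2)^{-2g^2}.\tag{4.7}$$

There are at most $M^{2g}|A|^{2g^2}$ choices of labels and rows. Call such a choice *small* if $\prod_l|C_l|<\psi|B|^{2g}$. A small choice can occur together with fewer than $\psi|B|^{2g}$ column sequences, because $v'_l\in C_l$. Summing (4.7), the probability that the trial produces a small choice is at most

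$$(hM)^{2g}(2/\theta)^{2g^2}\psi=\frac16.$$

Suppose the choice is not small. Since $|C_l|\le|B|$ for all $l$, fewer than $g$ of the sets $C_l$ have size less than $\psi^{1/g}|B|$. By (4.5), we can keep $g$ indices $l$ with $|C_l|\ge g$. For each of them, choose $J_l\subseteq C_l$ of size $g$.

Renumber the kept indices in increasing order, and put $\tau_0=0$ and $\tau_l=\tau'_{s_l}$. By (4.6) and the definition of $C_l$, all entries of $I_l\times J_m$ lie in $F$, and (3.2) holds. This is a $g$-ladder in $E'$.

(6) *Termination.* A trial finds an obstruction or a ladder with probability at least $1-2/3-1/6=1/6$. The number of stages is $O(g\log(1/\delta))$, so repeated trials produce a ladder after an expected number $O(g\log(1/\delta))$ of trials. In particular, a ladder exists.

For rational data, each stage requires one linear program, whose multipliers can be taken of polynomial encoding length. All other operations take polynomial time. □

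### 4.3. Size and optimality of the PLPM model

Removing ladders repeatedly gives the polyhedral result.

**Theorem 4.3.** *There is an absolute constant $c$ such that, for all $n\ge2$, all nonempty sets $E$ of entries and all $d\in\mathbb R^E$, the ladders can be chosen so that $\mathcal P(d)$ has at most*

$$\min\left\{|E|,\ \frac{c\,|E|\log(2n^2/|E|)}{\sqrt{\log n}}\right\}=O\!\left(\frac{n^2}{\sqrt{\log n}}\right)\tag{4.8}$$

*inequalities and at most as many auxiliary variables. For rational $d$, the system can be constructed in expected polynomial time.*

*Proof.* Put $L=\sqrt{(\log n)/c_0}$ and $\mu=\log(2n^2/|E|)\ge1$. Start with $E'=E$ and perform phases $s=1,\dots,\lfloor L\rfloor$. In phase $s$, put

$$g_s=\lfloor L/s\rfloor\ge L/(2s).$$

While $|E'|\ge2^{-s}n^2$, find a $g_s$-ladder in $E'$ and delete its diagonal from $E'$. Theorem 4.2 applies with $\delta=2^{-s}$. The diagonals found in this way are pairwise disjoint.

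Phase $s$ deletes at most $2^{1-s}n^2$ entries, and it deletes none unless $s\ge\mu-1$. It uses at most $9/g_s\le18s/L$ inequalities per deleted entry. Hence the pooled systems have altogether at most

$$\sum_{s\ge\mu-1}2^{1-s}n^2\,\frac{18s}L=O\!\left(\frac{\mu\,2^{-\mu}n^2}L\right)=O\!\left(\frac{|E|\mu}L\right)$$

inequalities. The number of entries left at the end is at most

$$\min\{|E|,2^{1-L}n^2\}=|E|\min\{1,2^{\mu-L}\}\le\frac{2|E|\mu}L.$$

The last inequality is immediate if $\mu\ge L/2$. Otherwise it follows from $2^{-L/2}\le2/L$.

This proves the second bound in the minimum. If the resulting system has more than $|E|$ inequalities, we use no ladders. The final estimate in (4.8) follows from $t\log(2/t)\le2$ for $0<t\le1$.

At most $n^2$ ladders are constructed, each from the original costs. Every weight in (3.5) is a product of fewer than $g$ ratios of numbers of polynomial encoding length. This proves the claim on running time. □

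We can now state the main theorem.

**Theorem 4.4.** *Consider any finite discounted CMDP process with $n\ge2$ modes, and put*

$$\varphi=\min\left\{\bar k,\ \frac{c\,\bar k\log(2n/\bar k)}{\sqrt{\log n}}\right\}=O\!\left(\frac n{\sqrt{\log n}}\right).$$

*The ladders in the PLPM model can be chosen so that the following statements hold.*

1. *A vector $V$ is feasible for the TLPM model if and only if it extends to a feasible solution of the PLPM model. Hence the PLPM model has an optimal solution, and every optimal solution has $V=V_\beta$.*
2. *The PLPM model has at most $|S|(k_2+\varphi)$ constraints and at most $|S|(2+\varphi)$ variables.*
3. *The constraints (3.11) depend only on the switches and their rewards, and not on $r_2$, $P$ or $\beta$. For rational $r_1$, they can be constructed in expected polynomial time.*

*Proof.* For each $i\in S_2$, choose the ladders for $d^{\,i}$ by Theorem 4.3. Since $|E|=n\bar k$, each system $\mathcal P(d^{\,i})$ has at most $n\varphi$ inequalities and at most $n\varphi$ auxiliary variables. There are at most $|S|k_2$ constraints (3.10), and $V,W$ contribute $2|S|$ variables. This proves statements 2 and 3.

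By Theorem 4.1, the constraints (3.11) can be satisfied for given $V,W$ exactly when

$$V(u,i)\ge W(v,i)-d^{\,i}_{uv}\qquad\forall(u,v)\in E,\ i\in S_2.\tag{4.9}$$

If (3.10) and (4.9) hold, then (3.1) follows from the definition of $d^{\,i}$. Conversely, suppose that $V$ satisfies (3.1). Then $W(v,i)=\max_{b\in A_2(i)}Q_V(v,i;b)$ satisfies both (3.10) and (4.9).

Thus the two models have the same feasible vectors $V$. They also have the same objective function, which proves statement 1. □

### 4.4. Comparison of the three models

Table 1 compares the size bounds. The first condition of [15] forces $k_1\ge n=\bar k$. On every process to which the theorem of [15] applies, the CLPM model therefore has at least $|S|n$ switching constraints, whereas the PLPM model has $O(|S|n/\sqrt{\log n})$.

If also $k_2=o(n)$, the total number of variables and constraints of the PLPM model is of smaller order than that of the CLPM model. For incomplete sets of switches, $\varphi=o(\bar k)$ whenever $\log(2n/\bar k)=o(\sqrt{\log n})$.

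**Table 1.** Upper bounds on the size per state.

| Model | Conditions 1 and 2 assumed | Variables | Constraints |
|---|---|---|---|
| TLPM | No | $1$ | $k_1k_2$ |
| CLPM [15] | Yes | $1$ | $k_1+k_2$ |
| Intermediate states [3, 4] | No | $2$ | $k_1+k_2$ |
| PLPM | No | $2+\varphi$ | $\varphi+k_2$ |

Theorem 4.3 also applies outside Markov decision processes.

**Corollary 4.5.** *Let $d$ be any real $n\times n$ matrix, with $n\ge2$.*

1. *The polyhedron $\{f\in\mathbb R^n:f_u-f_v\le d_{uv}\ \forall u,v\}$ has an extended formulation with $O(n^2/\sqrt{\log n})$ inequalities. In particular, this holds for the 1-Lipschitz functions on any $n$-point metric space.*
2. *There is a linear program with $O(n^2/\sqrt{\log n})$ variables and constraints whose optimal value is the minimum transportation cost for $d$, for all nonnegative supplies and demands of equal total. The supplies and demands enter only its right-hand side.*

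*Proof.* Take $E$ to be the set of all entries. For the first statement, substitute $x=-f$ and $y=f$ in $\mathcal P(d)$.

For supplies $\nu$ and demands $\nu'$, transportation duality gives the minimum cost as

$$\max\{-\nu^\top x-\nu'^\top y:(x,y)\in K(d)\}.$$

Replace $K(d)$ by $\mathcal P(d)$ and take the dual linear program. □

## 5. A numerical illustration

Consider a server with $2g^2$ modes, divided into groups $I_1,\dots,I_g,J_1,\dots,J_g$ of $g$ modes each. Staying in a mode is free. A switch from $I_l$ to $J_l$ has an arbitrary cost in

$$\left[\frac32+\frac{l-1}{2g},\ \frac32+\frac l{2g}\right],$$

and every other switch has an arbitrary cost in $[1,3/2]$. Both conditions of [15] hold, since every change of mode costs between 1 and 2.

The groups form a $g$-ladder with $\alpha_u=3/2$, $\gamma_v=0$ and $\tau_l=l/(2g)$. Table 2 gives the exact effect of pooling its diagonal.

**Table 2.** Number of inequalities for one ladder.

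| $g$ | 6 | 10 | 20 | 50 |
|---|---|---|---|---|
| Original, $g^3$ | 216 | 1000 | 8000 | 125000 |
| Pooled, $5g^2+3g+1$ | 199 | 531 | 2061 | 12651 |

In this example the ladder is given. For unstructured costs, the constant $c_0$ is large, and Theorem 4.4 guarantees a saving only for extremely large $n$. A pooled system also has $O(g^3)$ nonzero coefficients, the same order as the inequalities it replaces. We report no computational experiments and make no claim about solver running times.

## 6. Conclusions

The additive constraint count of the CLPM model is not asymptotically optimal. Every finite discounted CMDP process with $n\ge2$ modes has an exact model with $O(n/\sqrt{\log n})$ switching constraints per state, without accessibility or a triangle inequality. The model uses auxiliary variables and reproduces the whole feasible region of the TLPM model.

We do not claim that the factor $\sqrt{\log n}$ is best possible. For a bounded number of distinct costs, the method of [1, 7, 14] saves a factor of order $\log n$. Whether the same saving is possible for arbitrary real costs is not settled here.
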